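# Sharp Subgradient Increment Bounds for Convex Sample Average Approximation

Claude

*Autonomous unpublished manuscript*

We prove a uniform bound on the subgradient increments of a sample average approximation (SAA) objective for arbitrary convex scenario costs with a smooth expectation and sub-exponential subgradients. It sharpens the main theorem of Chen, Fu, Tu, and Zhang (2026), needs no residual structure, and does not depend on the number of affine pieces. Its logarithmic factor is necessary. A second bound shows that this factor disappears when one endpoint is the SAA solution, although that point depends on the whole sample. For Lipschitz and residual costs with $n$ scenarios and $p$ decision variables, constant-step subgradient methods therefore come within $O_P(p/n)$ of the SAA solution after $O(\log(n/p))$ updates, even with active constraints. This radius is optimal for subgradient descent. At an interior solution, contrasts of the computed decision are asymptotically normal when $p=o(\sqrt n)$, and this condition is also optimal.

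## 1 Introduction

A nonsmooth sample objective can have a smooth expectation. The speed of a subgradient method on that objective, and the sampling distribution of its output, depend on the smallest distance at which the sample inherits this smoothness. We determine that distance, both over the whole decision region and at the SAA solution.

Let $\mathcal L$ be the SAA objective on $\Theta\subseteq\mathbb R^p$, $\bar{\mathcal L}$ its expectation, and $\hat\theta$ its minimizer. The increment error is
$$\mathcal E(x,y)=\sup|\partial\mathcal L(x)-\partial\mathcal L(y)-\nabla\bar{\mathcal L}(x)+\nabla\bar{\mathcal L}(y)|,$$
where the supremum is over the choices of both subgradients. Chen et al. (2026, Theorem 3) treat residual costs $f(Y-Z^\top\theta)$, with $f$ convex and Lipschitz, $Z$ sub-Gaussian, and a bounded conditional density of $Y$. With $d=|x-y|$ and $a_n=p\log n/n$, they prove that with high probability
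$$\mathcal E(x,y)\le C(\sqrt{da_n}+a_n)\quad\text{for all }x,y\in\Theta.\tag{1}$$
Their extension to maxima of affine functions has constants that grow with the number of pieces. In a two-stage linear program, this number can be exponential in the size of the recourse problem.

We give two improvements of (1). For residual costs, and for every Lipschitz convex cost with a smooth expectation, the following hold uniformly in the decisions, for each $\delta\in(0,1]$:
$$\mathcal E(x,y)=O_P\Big\{\sqrt{d\,\frac pn\log\frac{eD}d}+\frac pn\log\frac{en}p\Big\},\qquad \mathcal E(\theta,\hat\theta)\le\delta|\theta-\hat\theta|+O_P\Big(\frac p{\delta n}\Big).$$
Here $D$ bounds the diameter of $\Theta$. The first bound is attained for $d\ge(p/n)\log(n/p)$, so no estimate that is uniform over pairs can yield the second. The table compares the consequences.

| Quantity | Chen et al. (2026) | This paper |
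|---|---|---|
| Smoothness scale over all pairs | between $p/n$ and $a_n$ | $(p/n)\log(n/p)$, sharp |
| Optimization error of constant-step descent | between $\sqrt p/n$ and $a_n$ | $p/n$, sharp |
| Expansion remainder | $(p/n)^{3/4}\sqrt{\log n}+a_n$ | $(p/n)^{3/4}$ |
| Dimension for a normal limit | $o\{n^{1/3}(\log n)^{-2/3}\}$ | $o(n^{1/2})$, sharp |

For general costs with sub-Gaussian or sub-exponential subgradients, $p/n$ is multiplied by $\sqrt{\log(en/p)}$ or $\log(en/p)$, respectively.

Uniform convergence of subdifferentials can fail for convex costs with a nonsmooth expectation (Tian and Royset, 2025). Rates are known for convex-composite costs (Ruan, 2025) and for convex costs with a smooth expectation (Lam et al., 2022). Those results bound the subgradient error at each decision, whereas we need a bound that shrinks with the distance between two decisions. The factor $\log(1/d)$ is familiar from empirical distribution functions (Stute, 1982) and localized VC classes (Giné and Koltchinskii, 2006). Our costs need not form a VC class. The variance bound comes instead from nonnegativity of curvature, in the spirit of the use of Bregman divergences by Carmon et al. (2023).

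For the bound at $\hat\theta$, we draw a random point near the SAA solution whose law depends only weakly on each scenario. Given that point, the sample is almost as well behaved as an independent one. The draw adapts the exponential mechanism of McSherry and Talwar (2007), in the gradient form of Reimherr and Awan (2019). That such stability preserves concentration is an idea of Dwork et al. (2015). Constraints are handled by the normal map of Robinson (1992). We show that the conditional increment bound itself forces the point to lie within $O(p/n)$ of $\hat\theta$. The point appears only in the proofs.

In fixed dimension, normal limits for general convex costs are well established (Niemiro, 1992; Brunel, 2025). In growing dimension, He and Shao (2000) need $p^3=o(n)$, up to logarithms, for discontinuous scores. Smoothing the quantile loss gives $p^{8/3}=o(n)$ (He et al., 2023). The barrier $p^2=o(n)$ is known for smooth problems (Portnoy, 1988; Lin et al., 2024). We reach it without smoothness of the scenario costs or any regression structure.

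### 1.1 Organization and notation

Section 2 sets out the assumptions, and Section 3 gives a deterministic convergence bound. Section 4 contains the increment bounds, their consequences, the lower bounds, and examples. All proofs are in the Appendix.

We write $|\cdot|$ for the Euclidean norm, $\mathbb B(x,r)$ for a closed ball, and $\Pi$ for projection onto $\Theta$. The Orlicz norm is $\|W\|_{\psi_q}=\inf\{c>0:\mathbb Ee^{|W/c|^q}\le2\}$. Fix a $1/2$-net $\mathcal V$ of the unit sphere with at most $5^p$ points, so that $\max_{u\in\mathcal V}u^\top a\ge|a|/2$. The symbol $P$ denotes the law of one scenario, and also integration against it with all else fixed. We assume $p\le n$. Constants $c,C>0$ depend only on the step size and the constants in the assumptions, and never on $n$, $p$, or the quantities $t,\delta,B$ below. All measures are completed, so that the suprema we use are measurable.

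## 2 Problem and regularity conditions

Let $\Theta$ be compact and convex with diameter at most $D$, where $D\ge1$. Let $U$ be its open $\rho$-neighborhood for some $\rho\in(0,1]$. For independent scenarios $\xi_1,\dots,\xi_n$ with law $P$ and a deterministic vector $b$, set
$$\mathcal L(\theta)=\frac1n\sum_{i=1}^nQ(\theta,\xi_i)+b^\top\theta,\qquad\bar{\mathcal L}(\theta)=P\{Q(\theta,\xi)-Q(\theta_{\rm ref},\xi)\}+b^\top\theta,$$
where $\theta_{\rm ref}\in\Theta$. Let $\theta^*$ and $\hat\theta$ minimize $\bar{\mathcal L}$ and $\mathcal L$ over $\Theta$.

**Assumption 1.** The cost $Q$ is jointly measurable, and each $Q(\cdot,\xi)$ is finite and convex on $U$. A jointly measurable subgradient $g(\theta,\xi)$ satisfies $\|v^\top g(\theta,\xi)\|_{\psi_1}\le G$ for all $\theta\in U$ and unit $v$. The function $\bar{\mathcal L}$ has an $L$-Lipschitz gradient on $U$.

**Assumption 2.** The function $\bar{\mathcal L}$ is $\mu$-strongly convex on $\Theta\cap\mathbb B(\theta^*,2R)$, where $0<R\le D$.

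The solution $\theta^*$ may lie on the boundary. Put $\mu_0=\mu R/D$. Then
$$\langle\nabla\bar{\mathcal L}(x)-\nabla\bar{\mathcal L}(y),x-y\rangle\ge\mu_0|x-y|^2,\qquad x\in\Theta,\ y\in\Theta\cap\mathbb B(\theta^*,R).\tag{2}$$
To see this, use strong convexity between $y$ and $y+(R/D)(x-y)$, and monotonicity on the rest of the segment.

Write $g_n(\theta)=b+n^{-1}\sum_ig(\theta,\xi_i)$. Its mean is a subgradient of $\bar{\mathcal L}$, and hence equals $\nabla\bar{\mathcal L}(\theta)$. At each SAA solution, $\mathcal L$ has a subgradient $\hat g$ with $\langle\hat g,\theta-\hat\theta\rangle\ge0$ on $\Theta$. Equivalently, $\Pi(\hat\theta-s\hat g)=\hat\theta$ for all $s\ge0$.

The algorithms need control only of the increments from $\hat\theta$.

**Condition 1.** The objective is $(\delta,\beta)$-regular at $\hat\theta$ if $\mathcal E(\theta,\hat\theta)\le\delta|\theta-\hat\theta|+\beta$ for all $\theta\in\Theta$.

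## 3 Subgradient methods

Fix a step size $0<\eta\le1/L$. A block of $N$ updates starts from $x_0=z_0\in\Theta$ and computes
$$y_j=(1-\omega_j)x_j+\omega_jz_j,\qquad z_{j+1}=\Pi\{z_j-\eta\omega_j^{-1}\partial\mathcal L(y_j)\},\qquad x_{j+1}=(1-\omega_j)x_j+\omega_jz_{j+1}.$$
The next block starts from $x_N$. We consider two choices.

- **Projected subgradient descent:** $\omega_j=1$ and $N=\lceil16/(\eta\mu_0)\rceil$. The blocks have no effect on the iterates.
- **Restarted Nesterov acceleration:** $\omega_0=1$, $\omega_{j+1}\in(0,1)$ solves $\omega_{j+1}^2=(1-\omega_{j+1})\omega_j^2$, and $N=\lceil8/\sqrt{\eta\mu_0}\rceil$.

Let $\theta^{(T)}$ be the point $x_j$ reached after $T$ updates in total.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold. There are $\delta_*\in(0,1]$ and $C$, depending only on $L,\mu_0,\eta$, with the following property. If $|\hat\theta-\theta^*|\le R$ and the objective is $(\delta_*,\beta)$-regular at $\hat\theta$, then both methods satisfy*
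$$|\theta^{(T)}-\hat\theta|\le C(2^{-T/N}D+\beta),\qquad T\ge0,$$
*for every initial decision and every choice of subgradients.*

## 4 Subgradient increments and applications

Smoothness of $\bar{\mathcal L}$ bounds the mean of a scenario subgradient increment. Convexity turns this into a bound on its mean absolute value, which replaces all density calculations.

**Lemma 1.** *Under Assumption 1, $Q(\cdot,\xi)$ is almost surely differentiable at each fixed point of $U$. For $x,y\in U$ and unit $v$,*
$$P|v^\top\{g(x,\xi)-g(y,\xi)\}|\le L|x-y|.$$

Tails enter through one number. We call $B\ge\max\{1,G\}$ a *tail scale* if, for a constant $K$, all $x,y,z\in U$, and all unit $u,v$,
$$P\big[|v^\top\{g(x,\xi)-g(y,\xi)\}|\,e^{|u^\top g(z,\xi)|/B}\big]\le K(|x-y|+p/n).\tag{3}$$
Such a scale always exists.

**Proposition 2.**

(i) *Under Assumption 1, one can take $B=C\log(en/p)$. If the $\psi_2$ norms of $v^\top g(\theta,\xi)$ are also uniformly bounded, one can take $B=C\sqrt{\log(en/p)}$. If $|g|\le C$, one can take $B=C$.*

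(ii) *Let $Q(\theta,\xi)=f(\Gamma\theta,\xi)$, where $\Gamma=\Gamma(\xi)$ is an $m\times p$ matrix with $\||\Gamma v|\|_{\psi_1}\le C_\Gamma$ for unit $v$. Suppose $f(\cdot,\xi)$ is convex and $C_f$-Lipschitz on $\mathbb R^m$, and $s\mapsto\mathbb E[f(s,\xi)-f(0,\xi)\mid\Gamma]$ almost surely has an $L_f$-Lipschitz gradient. Then Assumption 1 and (3) hold with $G,L,B,K$ depending only on $C_\Gamma,C_f,L_f$.*

From now on, fix a tail scale $B\le C\log(en/p)$ and put
$$\epsilon_t=\frac{B(p+t)}n\quad(t\ge0),\qquad\epsilon=\frac{Bp}n.$$

**Theorem 1.** *Suppose Assumption 1 holds and $\epsilon_t\le c$. Let $S\subseteq\Theta$ be deterministic, with diameter at most $r\le D$. With probability at least $1-e^{-t}$, simultaneously for all $0<d\le r$,*
$$\sup_{x,y\in S,\ |x-y|\le d}\mathcal E(x,y)\le C\{\sqrt{d\,\tau(d)}+\tau(d)\},\qquad\tau(d)=\frac Bn\Big(p\log\frac{er}d+t\Big).$$

Taking $S=\Theta$, $r=D$, and $d=\max\{|x-y|,p/n\}$ gives the first bound of the Introduction. For bounded $B$, the further choice $t=p\log n$ gives (1).

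The proof uses (3) only through $P[|X|e^{|X|/(4B)}]\le K(|x-y|+p/n)$, where $X=v^\top\{g(x,\xi)-g(y,\xi)\}$. Chen et al. verify $P|X|^k\le k!C^k|x-y|$ for their max-affine and index costs. Theorem 1 thus holds with bounded $B$ for those costs as well.

The next theorem is the main result. At the SAA solution, the increments obey the bound that Theorem 1 gives at a fixed distance from a deterministic point.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $\epsilon_t\le c$. For each $\delta\in(0,1]$, with probability at least $1-Ce^{-t}$, every SAA solution satisfies $|\hat\theta-\theta^*|\le C\sqrt{\epsilon_t}$ and*
$$\mathcal E(\theta,\hat\theta)\le\delta|\theta-\hat\theta|+C\epsilon_t/\delta\qquad\text{for all }\theta\in\Theta.$$

Combining it with Proposition 1 strengthens each part of Theorem 4 of Chen et al. Write $\psi_i=b+g(\theta^*,\xi_i)$ and $\bar\psi=n^{-1}\sum_i\psi_i$.

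**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $\epsilon_t\le c$. Let $\tilde\theta$ be an SAA solution, or an iterate $\theta^{(T)}$ of either method with $T\ge N\log_2(Dn/p)$.*

(i) *With probability at least $1-Ce^{-t}$, simultaneously over such $T$, initial decisions, and subgradient choices,*
$$|\tilde\theta-\hat\theta|\le C\epsilon_t.$$

*For the remaining parts, suppose that $\mathbb B(\theta^*,2R)\subseteq\Theta$ and that $|\nabla\bar{\mathcal L}(\theta)-H(\theta-\theta^*)|\le L_2|\theta-\theta^*|^2$ on this ball, where $H=\nabla^2\bar{\mathcal L}(\theta^*)$.*

(ii) *With probability at least $1-Ce^{-t}$, and with the same uniformity,*
$$\bar{\mathcal L}(\tilde\theta)-\bar{\mathcal L}(\theta^*)\le C\epsilon_t,\qquad|\tilde\theta-\theta^*+H^{-1}\bar\psi|\le C\epsilon_t^{3/4}.$$

(iii) *If $\epsilon\to0$, then for deterministic unit vectors $v$,*
$$v^\top(\tilde\theta-\theta^*+H^{-1}\bar\psi)=O_P\big(\epsilon+\sqrt{B/n}\,\epsilon^{1/4}\big).$$
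*If $Bp=o(\sqrt n)$ and $\sigma_n^2=\operatorname{Var}(v^\top H^{-1}\psi_1)$ is bounded away from zero, then*
$$\sqrt n\,v^\top(\tilde\theta-\theta^*)/\sigma_n\xrightarrow{d}\mathcal N(0,1).$$

The following lower bounds show that the increment rate, the optimization error, and the dimension condition cannot be improved.

**Theorem 4.** *In parts (i) and (ii), let $Q(\theta,\xi)=|Y-Z^\top\theta|$, $(Y,Z)\sim\mathcal N(0,I_{p+1})$, $b=0$, and $\Theta=\mathbb B(0,1)$.*

(i) *If $p\ge3$ and $128p/n\le d\le c$, then with probability at least $1/2$,*
$$\sup_{x,y\in\Theta,\ |x-y|\le d}\mathcal E(x,y)\ge c\sqrt{d\,(p/n)\log(1/d)}.$$

(ii) *Let $p\le cn$ and $0<s\le1$. Run projected subgradient descent from a deterministic point with any deterministic constant step size $\eta>0$. With probability at least $1-2(2es)^p-Ce^{-cn}$,*
$$|\theta^{(T)}-\hat\theta|+|\theta^{(T+1)}-\hat\theta|\ge\min\{\eta sp/n,\,1/2\}\qquad\text{for all }T\ge0.$$

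(iii) *There is a model satisfying the assumptions on the costs in Theorem 3, with bounded $B$ and $\sigma_n=1$, in which $\sqrt n(\hat\theta_1-\theta_1^*)\xrightarrow{d}\mathcal N(-\alpha,1)$ whenever $p/\sqrt n\to\alpha\in(0,\infty)$.*

**Remark 1.** Chen et al. define approximate smoothness at scale $d_*$ by $|\partial\mathcal L(x)-\partial\mathcal L(y)|\le L_0\max\{|x-y|,d_*\}$. For fixed $L_0$, their Proposition 1 leaves a logarithmic gap in $d_*$. For bounded $B$, Theorem 1 shows that $d_*=(p/n)\log(en/p)$ suffices.

Conversely, let $n/p$ be large and put $d=c'(p/n)\log(n/p)$. In the model of Theorem 4, a scale $d_*\le d$ would give $\mathcal E\le(L_0+1)d$ at distances up to $d$. Part (i) gives the lower bound $cd/\sqrt{2c'}$, which is larger when $c'$ is small. Thus $(p/n)\log(n/p)$ is the exact order.

### 4.1 Applications

**Example 1 (residual costs).** For $f(Y-Z^\top\theta)$, take $\Gamma=Z^\top$. If the conditional density of $Y$ is at most $C_\rho$, then $s\mapsto\mathbb E[f'(Y-s)\mid Z]$ is $2C_fC_\rho$-Lipschitz, because $f'$ has total variation at most $2C_f$. Proposition 2(ii) gives bounded $B$, and sub-exponential $Z$ suffices. This covers the setting of Theorems 3 and 4 of Chen et al., including the newsvendor and CVaR problems.

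**Example 2 (two-stage programs with random recourse).** Let
$$Q(\theta,\xi)=\min\{q^\top y:Wy=Y-\Gamma\theta,\ y\ge0\},\qquad\xi=(q,W,\Gamma,Y),$$
with $\Gamma$ as in Proposition 2(ii). Suppose the dual set $\{u:W^\top u\le q\}$ is nonempty and lies in $\mathbb B(0,C_f)$. Suppose also that $Y$, given $(q,W,\Gamma)$, has a density $\varphi$ with $\int|\varphi(y+s)-\varphi(y)|\,dy\le C_\varphi|s|$. An independent additive $\mathcal N(0,\sigma^2I)$ component in $Y$ gives $C_\varphi=1/\sigma$.

By duality, $Q=\chi(Y-\Gamma\theta)$, where $\chi$ is the support function of the dual set. The conditional expected gradient in $s=\Gamma\theta$ is $-\int\nabla\chi(y)\varphi(y+s)\,dy$, which is $C_fC_\varphi$-Lipschitz. Hence $B$ is bounded. The constants have no further dependence on the size of the recourse problem or on its number of dual vertices.

## 5 Conclusion

Convexity, a smooth expectation, and light tails are enough to control subgradient increments. Uniform control costs a factor $\log(n/p)$, but subgradient methods need control only at the SAA solution, where this factor is absent.

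Two questions remain open. We do not know whether the growth of $B$ in Proposition 2(i) is necessary for general unbounded subgradients. We have also not optimized the dependence on conditioning, and the constant in Proposition 1 is exponential in the block length.

## Appendix A Optimization under regularity at the solution

**Proof of Proposition 1.** Set $\tilde{\mathcal L}(\theta)=\bar{\mathcal L}(\theta)+\{\hat g-\nabla\bar{\mathcal L}(\hat\theta)\}^\top\theta$. This function is convex with an $L$-Lipschitz gradient, and $\hat\theta$ minimizes it on $\Theta$. Integrating (2) and applying Condition 1 give, on $\Theta$,
$$\tilde{\mathcal L}(\theta)-\tilde{\mathcal L}(\hat\theta)\ge\frac{\mu_0}2|\theta-\hat\theta|^2,\qquad|\partial\mathcal L(\theta)-\nabla\tilde{\mathcal L}(\theta)|\le\delta|\theta-\hat\theta|+\beta.$$

Start a block at distance $d_0$ from $\hat\theta$. Compare it with the block that has the same start and uses $\nabla\tilde{\mathcal L}$. The latter ends with objective gap at most $d_0^2/(2\eta N)$ for projected descent (Beck, 2017, Theorem 10.21). For acceleration the gap is at most $2d_0^2/(\eta N^2)$ (Auslender and Teboulle, 2006; Tseng, 2008). By the choice of $N$, it ends within $d_0/4$ of $\hat\theta$ in both cases.

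For the actual block, let $s_j=\max\{|x_j-\hat\theta|,|z_j-\hat\theta|\}$ and take $\delta\le1$. We have $\hat\theta=\Pi(\hat\theta-\eta\omega_j^{-1}\hat g)$ and $|\partial\mathcal L(y_j)-\hat g|\le(L+1)s_j+\beta$. Projection is nonexpansive, so $s_{j+1}\le C(s_j+\beta)$. Since $N$ is a constant, $s_j\le C(d_0+\beta)$ throughout the block.

Each subgradient used therefore differs from $\nabla\tilde{\mathcal L}(y_j)$ by at most $C(\delta d_0+\beta)$. Let $e_j$ be the larger of the distances between the two blocks' points $x_j$ and between their points $z_j$. Then $e_0=0$ and $e_{j+1}\le C(e_j+\delta d_0+\beta)$. Hence
$$|x_N-\hat\theta|\le d_0/4+C'(\delta d_0+\beta),$$
where $C'\ge1$ does not depend on $\delta$. Take $\delta_*=1/(4C')$, iterate over blocks, and use the bound on $s_j$ inside the last block. ∎

## Appendix B Subgradient increment bounds

### B.1 Moments of scenario increments

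**Proof of Lemma 1.** For unit $u$ and small $s>0$, the second difference $Q(x+su,\xi)+Q(x-su,\xi)-2Q(x,\xi)$ is nonnegative and has mean at most $Ls^2$. Divide by $s$ and let $s\downarrow0$. By Fatou's lemma, the two-sided partial derivatives at $x$ exist almost surely. A convex function with all partial derivatives at a point is differentiable there.

Let $Q_\gamma$ be the convolution of $Q(\cdot,\xi)$ with a smooth probability density supported in $\mathbb B(0,\gamma)$. For small $\gamma$, it is smooth and convex near the segment $[x,y]$. Its second differences obey the same two bounds. Fatou's lemma gives $P[u^\top\nabla^2Q_\gamma u]\le L$ on the segment.

For a positive semidefinite matrix $A$, we have $|v^\top Au|\le(v^\top Av+u^\top Au)/2$. Taking $u$ parallel to $x-y$ and integrating along the segment gives
$$P|v^\top\{\nabla Q_\gamma(x)-\nabla Q_\gamma(y)\}|\le L|x-y|.$$
At a point of differentiability, all nearby subgradients tend to the gradient. Thus $\nabla Q_\gamma\to g$ almost surely at $x$ and $y$ as $\gamma\downarrow0$. Another use of Fatou's lemma finishes the proof. ∎

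**Proof of Proposition 2.** Write $X=v^\top\{g(x,\xi)-g(y,\xi)\}$ and $W=|u^\top g(z,\xi)|$.

(i) Take $B\ge4G$. Lemma 1 and Hölder's inequality give
$$P[|X|e^{W/B}]\le eL|x-y|+\|X\|_4\,\|e^{W/B}\|_4\,P(W>B)^{1/2}\le eL|x-y|+C\,P(W>B)^{1/2}.$$
Each stated choice of $B$, with a large enough constant, makes $P(W>B)\le2(p/n)^2$.

(ii) Every subgradient has the form $\Gamma^\top\gamma$ with $|\gamma|\le C_f$. Hence $W\le C_f|\Gamma u|$, and $G=C_fC_\Gamma$ is admissible. Lemma 1, applied to $f$ conditionally on $\Gamma$, gives
$$\mathbb E[|X|\mid\Gamma]\le L_f|\Gamma v|\,|\Gamma(x-y)|.$$
For $B=\max\{1,2G\}$, Hölder's inequality then gives $P[|X|e^{W/B}]\le CL_fC_\Gamma^2|x-y|$. This is (3). It also shows that the subgradient selection $b+Pg(\cdot,\xi)$ of $\bar{\mathcal L}$ is Lipschitz, so it is the gradient. ∎

### B.2 Chaining under weak dependence

Call a function $M(\xi)$ a *weight* if
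$$M(\xi)=\int\exp\{|u^\top g(z,\xi)|/(2B)\}\,m(du,dz)$$
for a probability measure $m$ on unit vectors and points of $U$. Weights are at least one. Let $M,M'$ be weights and $X=v^\top\{g(x,\xi)-g(y,\xi)\}$. The bound $MM'\le(M^2+M'^2)/2$, Jensen's inequality, and (3) give
$$P[MM']\le2,\qquad P[|X|MM']\le K(|x-y|+p/n).\tag{4}$$
Also, $e^{|X|/(4B)}$ is bounded by the weight that puts mass $1/2$ on each of $(v,x)$ and $(v,y)$.

For $\delta\in[0,1]$, call a law $\mathbb Q$ of the sample *$\delta$-tilted* if, for each $i$, the conditional law of $\xi_i$ given the other scenarios has a $P$-density $w$ with $|w-1|\le2\delta M$. The weight $M$ may depend on $i$ and on the other scenarios. The product law is $0$-tilted, so the next lemma contains Theorem 1.

**Lemma 2.** *Under the hypotheses of Theorem 1, let $\mathbb Q$ be $\delta$-tilted. With $\mathbb Q$-probability at least $1-e^{-t}$, for all $0<d\le r$ and all $x,y\in S$ with $|x-y|\le d$,*
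$$\mathcal E(x,y)\le C\{\delta d+\sqrt{d\,\tau(d)}+\tau(d)\}.$$

**Proof.**

**Step 1. A fixed pair.** Fix $x,y\in U$ and a unit $v$, and put $\bar d=|x-y|+p/n$. For $0<s\le1/(8B)$,
$$e^{sX}\le1+sX+\tfrac12s^2X^2e^{|X|/(8B)}\le1+sX+4Bs^2|X|e^{|X|/(4B)}.$$
Since $Pw=1$ and $w\le3M$, (4) gives
$$P[we^{sX}]\le\exp\{sPX+K\bar d(2\delta s+12Bs^2)\}.$$
This bounds the conditional expectation of $e^{sX(\xi_i)}$ given all other scenarios. Removing one factor at a time bounds $\mathbb E_{\mathbb Q}\prod_ie^{sX(\xi_i)}$ by the $n$th power of the right side.

For $q\ge p$, take $s=(8B)^{-1}\min\{1,\sqrt{Bq/(n\bar d)}\}$. Markov's inequality shows that, outside an event of probability $e^{-3q}$,
$$\frac1n\sum_iX(\xi_i)-PX\le C\{\delta\bar d+\sqrt{\bar dBq/n}+Bq/n\}.$$
The marginals of $\mathbb Q$ are absolutely continuous with respect to $P$, so the subgradients at $x$ and $y$ are almost surely unique. A union bound over $v\in\mathcal V$, together with $p/n\le Bq/n$, gives
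$$\mathbb Q\Big[\mathcal E(x,y)>C\big\{\delta|x-y|+\sqrt{|x-y|Bq/n}+Bq/n\big\}\Big]\le e^{-q}.\tag{5}$$

**Step 2. Nets.** For $j\ge0$, put
$$r_j=2^{-j}r,\qquad\tau_j=B\{(j+1)p+t\}/n,\qquad e_j=\delta r_j+\sqrt{r_j\tau_j}+\tau_j.$$
Let $S_j\subseteq S$ be an $r_j$-net with at most $3^{(j+1)p}$ points. A *level-$j$ pair* consists of $x\in S_j$ and $y\in U$ such that $|x-y|\le4r_j$ and $y\in S_j\cup S_{j+1}\cup(x+4r_j\mathcal V)$. There are at most $e^{C_0(j+1)p}$ such pairs.

Apply (5) with $q=(C_0+2)(j+1)p+t$ and sum over pairs and levels. With probability at least $1-e^{-t}$, every level-$j$ pair has $\mathcal E\le Ce_j$, for every $j$. We work on this event.

**Step 3. Ending the chain by monotonicity.** Choose $k$ with $r_{k+1}<d\le r_k$. Let $J$ be the least $j\ge k$ with $r_j\le\tau_j$. Then $r_J\le\epsilon_t\log_2(2D/r_J)$, which forces $4r_J<\rho$ when $c$ is small.

Let $x_j\in S_j$ be nearest to $x$. Take subgradients $\gamma$ and $\gamma'$ of $\mathcal L$ at $x$ and $x_J$. Choose $u\in\mathcal V$ with $u^\top(\gamma-\gamma')\ge|\gamma-\gamma'|/2$. Put $x''=x_J+4r_Ju\in U$, and let $\gamma''$ be a subgradient there. Monotonicity between $x$ and $x''$ gives
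$$r_J|\gamma-\gamma'|\le\langle\gamma-\gamma',x''-x\rangle\le\langle\gamma''-\gamma',x''-x\rangle\le5r_J|\gamma''-\gamma'|.$$
The pair $(x_J,x'')$ has level $J$, so $|\gamma''-\gamma'|\le Ce_J+4Lr_J$. Since $r_J\le\tau_J$, we conclude that $\mathcal E(x,x_J)\le Ce_J$. The same holds for $y$ and its nearest points $y_j$.

**Step 4. Summation.** The error $\mathcal E$ is symmetric and satisfies the triangle inequality. The pair $(x_k,y_k)$ has level $k$, while $(x_j,x_{j+1})$ and $(y_j,y_{j+1})$ have level $j$. Hence $\mathcal E(x,y)\le C\sum_{j=k}^Je_j$.

For $k\le j<J$, we have $\tau_j\le\sqrt{r_j\tau_j}$. If $J>k$, then also $\tau_J\le2\tau_{J-1}$. Since $\tau_j\le(j-k+1)\tau_k$ and $r_j$ decreases geometrically, the sum is at most $Ce_k$. Finally, $r_k<2d$ and $\tau_k\le C\tau(d)$. ∎

### B.3 A stable random point

Define the sample and population normal maps on $\mathbb R^p$ by
$$F(z)=g_n(\Pi z)+z-\Pi z,\qquad\bar F(z)=\nabla\bar{\mathcal L}(\Pi z)+z-\Pi z.$$
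Fix $\delta\in(0,1]$ and put $\lambda=\delta/(4B)$. Given the sample, draw $\zeta\in\mathbb R^p$ from the density $\pi$ proportional to
$$\Phi(z)=\Big[\sum_{u\in\mathcal V}\exp\{\lambda n\,u^\top F(z)\}\Big]^{-1}.$$
The net property gives
$$5^{-p}e^{-\lambda n|F(z)|}\le\Phi(z)\le e^{-\lambda n|F(z)|/2}.\tag{6}$$
Since $g_n$ is bounded on $\Theta$ for each sample, $\Phi$ is integrable.

For $I\subseteq\{1,\dots,n\}$, define $\pi_I$ in the same way after deleting the terms $g(\Pi z,\xi_i)$, $i\in I$, from $nF(z)$. Thus $\pi_\emptyset=\pi$, and $\pi_I$ does not depend on the scenarios in $I$.

**Lemma 3.** *Let $i\notin I$ and $\ell(z,\xi_i)=\pi_I(z)/\pi_{I\cup\{i\}}(z)$. There are weights $M_z$, determined by $z$ and the scenarios outside $I\cup\{i\}$, such that*
$$M_z(\xi_i)^{-\delta}\le\ell(z,\xi_i)\le M_z(\xi_i)^\delta.$$
*For almost every $z$, the law of the sample given $\zeta=z$ is $\delta$-tilted.*

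**Proof.** The ratio of the two unnormalized densities is
$$a(z)=\Big[\sum_{u\in\mathcal V}\nu_z(u)e^{\lambda u^\top g(\Pi z,\xi_i)}\Big]^{-1},$$
where the probability vector $\nu_z$ depends only on the scenarios outside $I\cup\{i\}$. Thus $\ell=a(z)/\int a\,d\pi_{I\cup\{i\}}$. Put
$$A(z)=\sum_u\nu_z(u)e^{\lambda|u^\top g(\Pi z,\xi_i)|},\qquad\bar A=\int A\,d\pi_{I\cup\{i\}}.$$
Jensen's inequality gives $1/A\le a\le A$, and then $1/\bar A\le\int a\,d\pi_{I\cup\{i\}}\le\bar A$. Therefore
$$\ell^{\pm1}\le A(z)\bar A\le\tfrac12\{A(z)^2+\bar A^2\}\le\int e^{2\lambda|u^\top g(x,\xi_i)|}\,m_z(du,dx).$$
Here $m_z$ is the law of $(u,\Pi z')$ generated as follows. The point $z'$ equals $z$ or is drawn from $\pi_{I\cup\{i\}}$, with equal probabilities, and $u$ is then drawn from $\nu_{z'}$. Let $M_z$ be the weight defined by $m_z$. Since $2\lambda=\delta/(2B)$ and $x^\delta$ is concave, the last integral is at most $M_z^\delta$.

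The sample and $\zeta$ have joint density $\pi(z)$ with respect to $P^n$ times Lebesgue measure. Given $\zeta=z$ and the other scenarios, $\xi_i$ therefore has density $w=\ell/P\ell$, where $I=\emptyset$. Since $PM_z\le2$, Jensen's inequality gives $2^{-\delta}\le P\ell\le2^\delta$. Hence $w^{\pm1}\le(2M_z)^\delta$, and
$$|w-1|\le(2M_z)^\delta-1\le2\delta M_z.\qquad∎$$

### B.4 Increments at the SAA solution

**Proof of Theorem 2.**

**Step 1. Localization.** Use (2) with $x=\hat\theta$ and $y=\theta^*$, together with the optimality conditions at both points. This gives
$$\mu_0|\hat\theta-\theta^*|\le|\hat g-\nabla\bar{\mathcal L}(\hat\theta)|\le\mathcal E(\hat\theta,\theta^*)+|g_n(\theta^*)-\nabla\bar{\mathcal L}(\theta^*)|.$$
Theorem 1 with $S=\Theta$ and $d=r=D$ bounds the first term by $C\sqrt{\epsilon_t}$. Bernstein's inequality over $\mathcal V$ gives the same bound for the second. Hence, with probability at least $1-2e^{-t}$, every SAA solution satisfies
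$$|\hat\theta-\theta^*|\le C\sqrt{\epsilon_t}\le R.\tag{7}$$

On this event, put $\hat z=\hat\theta-\hat g$, so that $\Pi\hat z=\hat\theta$. Since $\hat g+\hat z-\Pi\hat z=0$,
$$|F(z)-\{\bar F(z)-\bar F(\hat z)\}|\le\mathcal E(\Pi z,\hat\theta).\tag{8}$$
With $c_1=\{1+(1+L)/\mu_0\}^{-1}$, we also have
$$c_1|z-\hat z|\le|\bar F(z)-\bar F(\hat z)|\le(L+1)|z-\hat z|.\tag{9}$$
The upper bound holds because $\Pi$ and $z\mapsto z-\Pi z$ are nonexpansive. For the lower bound, pair $\bar F(z)-\bar F(\hat z)$ with $\Pi z-\hat\theta$. Monotonicity of the normal cone and (2) give $\mu_0|\Pi z-\hat\theta|\le|\bar F(z)-\bar F(\hat z)|$. Combine this with $|z-\hat z|\le|\bar F(z)-\bar F(\hat z)|+(1+L)|\Pi z-\hat\theta|$.

**Step 2. Increments near the random point.** Put $h_k=2^k\epsilon_t/\delta^2$ for $k\ge0$. Call $z$ *good* for the sample if
$$\mathcal E(x,y)\le C_1\delta h_k\quad\text{for all }k\ge0\text{ and all }x,y\in\Theta\cap\mathbb B(\Pi z,2h_k).\tag{10}$$
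Let $k_*$ be the least $k$ with $2h_k\ge D$. It suffices to check (10) for $k\le k_*$. For these $k$,
$$\epsilon_{t+k}\le(1+k)\epsilon_t\le\min\{\delta^2h_k,\ \epsilon_t\log_2(2D/\epsilon_t)\}.$$
The second bound makes $\epsilon_{t+k}$ small enough for Lemma 2 when $c$ is small.

Condition on $\zeta=z$. The ball in (10) is then deterministic, and the sample is $\delta$-tilted by Lemma 3. Apply Lemma 2 with $d=r=\min\{4h_k,D\}$ and with $t+k$ in place of $t$. Its bound is at most $C_1\delta h_k$, for a constant $C_1$ that does not depend on $\delta$. Summing over $k$ and integrating over $z$ gives
$$\mathbb P(\zeta\text{ is not good})\le2e^{-t}.\tag{11}$$

**Step 3. Distant good points have little mass.** Assume $\delta\le\delta_0=\min\{1,c_1/(32C_1)\}$, and put $\kappa=c_1/\{32(L+1)\}$. Fix a sample satisfying (7) and any SAA solution. For $k\ge1$, let $\mathcal A_k$ be the set of good $z$ with $h_{k-1}<|z-\hat z|\le h_k$.

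For $z\in\mathcal A_k$, the solution $\hat\theta$ lies in $\mathbb B(\Pi z,h_k)$. Thus (8)–(10) give
$$|F(z)|\ge c_1h_k/2-C_1\delta h_k\ge c_1h_k/4.$$
If $\mathcal A_k$ contains a point $z$, then every $z'\in\mathbb B(\hat z,\kappa h_k)$ has $\Pi z'\in\mathbb B(\Pi z,2h_k)$. The same three bounds give
$$|F(z')|\le(L+1)\kappa h_k+C_1\delta h_k\le c_1h_k/16.$$
Bound the normalizing constant of $\pi$ from below by the integral of $\Phi$ over this smaller ball. By (6),
$$\pi(\mathcal A_k)\le(5/\kappa)^p\exp(-c_1\lambda nh_k/16).$$
Now $\lambda nh_k=2^k(p+t)/(4\delta)\ge2^{k-2}(p+t)$. Therefore, for a constant $k_0$,
$$\sum_{k>k_0}\pi(\mathcal A_k)\le e^{-t}/2.\tag{12}$$

**Step 4. Transfer to the SAA solution.** By (11) and Markov's inequality, the good points have $\pi$-mass greater than $1/2$ with probability at least $1-4e^{-t}$. Suppose this event and (7) hold. By (12), each SAA solution has a good point $z$ with $|\Pi z-\hat\theta|\le|z-\hat z|\le h_{k_0}$.

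For $\theta\in\Theta$, take the least $k\ge k_0$ with $h_k\ge|\theta-\hat\theta|$. Both $\theta$ and $\hat\theta$ lie in $\mathbb B(\Pi z,2h_k)$, so
$$\mathcal E(\theta,\hat\theta)\le C_1\delta h_k\le2C_1\delta|\theta-\hat\theta|+C_12^{k_0}\epsilon_t/\delta.$$
For the $\delta$ in the statement, apply this with $\delta\min\{\delta_0,1/(2C_1)\}$ in place of $\delta$. ∎

## Appendix C Expansion of the computed solution

**Proof of Theorem 3.** Part (i) follows from Theorem 2 with $\delta=\delta_*$ and Proposition 1. It therefore suffices to prove the expansions for one measurable choice of $\hat\theta$.

**Step 1. The Euclidean remainder.** We have $H\succeq\mu I$ and $\nabla\bar{\mathcal L}(\theta^*)=0$. Smoothness, part (i), and (7) give the bound on the objective gap. On the event (7), the solution $\hat\theta$ is interior, so $\hat g=0$.

Put $\Delta(\theta)=g_n(\theta)-\bar\psi-\nabla\bar{\mathcal L}(\theta)$. For every $\theta\in\Theta$,
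$$H(\hat\theta-\theta^*)+\bar\psi+\Delta(\theta)=\{g_n(\theta)-\hat g-\nabla\bar{\mathcal L}(\theta)+\nabla\bar{\mathcal L}(\hat\theta)\}+\{H(\hat\theta-\theta^*)-\nabla\bar{\mathcal L}(\hat\theta)\}.$$
Consequently,
$$|H(\hat\theta-\theta^*)+\bar\psi+\Delta(\theta)|\le\mathcal E(\theta,\hat\theta)+L_2|\hat\theta-\theta^*|^2.\tag{13}$$
At $\theta=\theta^*$, the term $\Delta$ vanishes. Theorem 1 on the ball in (7), with $d=r$, gives $\mathcal E(\theta^*,\hat\theta)\le C\epsilon_t^{3/4}$. This proves (ii).

**Step 2. Moments of the random point.** Use $\pi$ with $\delta=\delta_0$. This density does not depend on $t$. By (7), (11), and (12),
$$\mathbb P(|\Pi\zeta-\hat\theta|>C\epsilon_t)\le Ce^{-t}.$$
Since $\Theta$ is bounded, this bound and the first inequality in (7) extend to every $t\ge0$ after enlarging $C$. Integration gives
$$\mathbb E|\Pi\zeta-\hat\theta|^2\le C\epsilon^2,\qquad\mathbb E|\hat\theta-\theta^*|^2\le C\epsilon.\tag{14}$$

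Put $\varrho(z,z')=|\Pi z-\Pi z'|+p/n$. For every $I$ with at most two elements,
$$\mathbb E\iint\varrho^2\,d\pi_I\,d\pi_I\le C\epsilon^2,\qquad\mathbb E\int|\Pi z-\theta^*|\,d\pi_I\le C\sqrt\epsilon.\tag{15}$$
For $I=\emptyset$, this follows from (14). By Lemma 3 and Jensen's inequality, $P[\ell(z,\cdot)\ell(z',\cdot)]\ge1/P[M_zM_{z'}]\ge1/2$. Deleting one more scenario thus at most doubles the expected double integral of a nonnegative deterministic function. This proves (15).

**Step 3. Removing one scenario.** Let $u=H^{-1}v/|H^{-1}v|$, and let $\phi(z,\xi)$ be $u^\top\{g(\Pi z,\xi)-g(\theta^*,\xi)\}$ minus its $P$-mean. Then $u^\top\Delta(\Pi z)=n^{-1}\sum_i\phi(z,\xi_i)$. For any weight $M$, (4) and $X^2\le4B|X|e^{|X|/(4B)}$ give
$$P[|\phi(z,\cdot)-\phi(z',\cdot)|M]\le C\varrho(z,z'),\qquad P\phi(z,\cdot)^2\le CB(|\Pi z-\theta^*|+p/n).\tag{16}$$

Define $W_i=\int\phi(z,\xi_i)\,d\pi_{\{i\}}(z)$. Since $\pi(z)\le M_z(\xi_i)\pi_{\{i\}}(z)$,
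$$\Big|\int\phi(z,\xi_i)\,d\pi-W_i\Big|\le\iint|\phi(z,\xi_i)-\phi(z',\xi_i)|\,M_z(\xi_i)\,d\pi_{\{i\}}(z)\,d\pi_{\{i\}}(z').$$
Integrate over $\xi_i$ first. By (15) and (16), the right side has mean at most $C\epsilon$. The same two bounds give $\mathbb EW_i^2\le CB\sqrt\epsilon$.

**Step 4. Removing two scenarios.** We use a covariance identity from the stability literature (see Bousquet and Elisseeff, 2002). Put $V_i=\int\phi(z,\xi_i)\,d\pi_{\{1,2\}}$ for $i=1,2$. Both $W_i$ and $V_i$ have mean zero when integrated over $\xi_i$ alone. Moreover, $V_1$ does not depend on $\xi_2$, and $V_2$ does not depend on $\xi_1$. Hence
$$\mathbb EW_1W_2=\mathbb E(W_1-V_1)(W_2-V_2).$$
Lemma 3 gives
$$|W_1-V_1|\le\iint|\phi(z,\xi_1)-\phi(z',\xi_1)|\,M_z(\xi_2)\,d\pi_{\{1,2\}}(z)\,d\pi_{\{1,2\}}(z'),$$
where $M_z$ is determined by $z$ and $\xi_3,\dots,\xi_n$. The same bound holds with the indices exchanged.

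Multiply the two bounds, using variables $(y,y')$ in the second. Integration over $\xi_1$ and $\xi_2$ turns the integrand into
$$P[|\phi(z,\cdot)-\phi(z',\cdot)|M_y]\;P[|\phi(y,\cdot)-\phi(y',\cdot)|M_z]\le C\varrho(z,z')\varrho(y,y').$$
By (15) and Cauchy–Schwarz, $|\mathbb EW_1W_2|\le C\epsilon^2$. Exchangeability then gives $\mathbb E(n^{-1}\sum_iW_i)^2\le C(\epsilon^2+B\sqrt\epsilon/n)$. With Step 3,
$$\mathbb E\Big|\int u^\top\Delta(\Pi z)\,d\pi(z)\Big|\le C\big(\epsilon+\sqrt{B/n}\,\epsilon^{1/4}\big).\tag{17}$$

**Step 5. The normal limit.** Put $\theta=\Pi z$ in (13) and integrate against $\pi$. The right side is $O_P(\epsilon)$, by (14) and Theorem 2 with $\delta=1$. Projecting onto $H^{-1}v$ and using (17) proves the expansion in (iii).

If $Bp=o(\sqrt n)$, then $\sqrt n\,\epsilon\to0$. Since $B\le C\log(en)$, also $\sqrt B\,\epsilon^{1/4}\to0$. The remainder is therefore $o_P(n^{-1/2})$. The variables $v^\top H^{-1}\psi_i$ are centered with bounded third moments, so Lyapunov's theorem gives the limit. ∎

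## Appendix D Lower bounds

In the model of Theorem 4(i)–(ii), $\bar{\mathcal L}(\theta)=\sqrt{2(1+|\theta|^2)/\pi}$ up to an additive constant. It is a residual model as in Example 1, and Assumption 2 holds with $\theta^*=0$. The Gaussian and contraction inequalities used below can be found in Ledoux and Talagrand (1991).

**Proof of Theorem 4(i).**

**Step 1. Many nearly disjoint crossing sets.** Consider the ball of radius $1/2$ in the span of coordinates $3,\dots,p$. By comparison of volumes, it contains at least $(2\sqrt d)^{-(p-2)}$ points at mutual distance at least $\sqrt d$. For small $d$, we can select $m=\lfloor d^{-p/12}\rfloor$ of them, say $x_1,\dots,x_m$. Obtain $y_k\in\Theta$ by setting the second coordinate of $x_k$ to $d$.

Let $A_k$ be the set of scenarios whose residuals have different signs at $x_k$ and $y_k$. By rotation invariance, for small $d$,
$$\mathbb P(i\in A_k)=\frac1\pi\arctan\frac d{\sqrt{1+|x_k|^2}}\in[d/4,d/3].$$
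For $k\ne l$, membership in $A_k\cap A_l$ requires both $|Y-Z^\top x_k|\le d|Z_2|$ and $|Z^\top(x_k-x_l)|\le2d|Z_2|$. Integrating over $Y$, then over $Z_3,\dots,Z_p$, and then over $Z_2$ bounds its probability by $2d^{3/2}$.

A binomial variable with mean $a$ is at least $s$ with probability at most $(ea/s)^s$. Hence, for small $d$,
$$\mathbb P\{\#(A_k\cap A_l)\ge nd/16\}\le(32e\sqrt d)^{nd/16}\le d^{nd/64}\le d^{2p}.$$
All these intersections are therefore smaller than $nd/16$ with probability at least $1-d$.

Since $nd\ge384$, Chebyshev's inequality gives $\mathbb P\{\#A_k\notin[nd/8,nd]\}\le1/18$. By Markov's inequality, with probability at least $8/9$, at least half of the sets have size in this interval. Retain those indices.

**Step 2. Gaussian minoration.** The sets $A_k$ do not depend on $Z_{11},\dots,Z_{n1}$. Condition on all other variables, and suppose both events of Step 1 hold. The population gradient has first coordinate zero at $x_k$ and $y_k$. The first coordinate of the centered increment is therefore
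$$\gamma_k=\frac1n\sum_is_{ik}Z_{i1},\qquad|s_{ik}|=2\cdot\mathbf 1\{i\in A_k\}.$$
These variables are conditionally centered and jointly Gaussian. For retained $k\ne l$,
$$\operatorname{Var}(\gamma_k)\le4d/n,\qquad\operatorname{Var}(\gamma_k-\gamma_l)\ge4\,\#(A_k\setminus A_l)/n^2\ge d/(4n).$$

Sudakov's inequality bounds the expected maximum from below by a constant times the smallest pairwise $L^2$ distance times the square root of the logarithm of the number of variables. Here this is at least $c\sqrt{d(p/n)\log(1/d)}$. By Gaussian concentration, the maximum falls more than $4\sqrt{d/n}$ below its mean with probability at most $e^{-2}$. For small $d$, this deviation is less than half of the lower bound. The total failure probability is at most $d+1/9+e^{-2}<1/2$. ∎

**Proof of Theorem 4(ii).**

**Step 1. Every gradient is large.** Put $X_i=(Y_i,Z_i)\in\mathbb R^{p+1}$ and $\Lambda=\inf_{|w|=1}n^{-1}\sum_i|X_i^\top w|$. Symmetrization and contraction give $\mathbb E\Lambda\ge\sqrt{2/\pi}-2\sqrt{(p+1)/n}$. As a function of the Gaussian data, $\Lambda$ is $n^{-1/2}$-Lipschitz. Hence $\Lambda\ge1/2$ with probability at least $1-e^{-cn}$.

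The hyperplanes orthogonal to the $X_i$ divide $\mathbb R^{p+1}$ into at most $2\sum_{k\le p}\binom{n-1}k\le2(en/p)^p$ open cones (Cover, 1965). For a cone with sign vector $\sigma$, put $m_\sigma=n^{-1}\sum_i\sigma_iX_i$. Pairing $m_\sigma$ with a unit vector in the cone shows that $m_\sigma\ne0$ and $|m_\sigma|\ge\Lambda$. If $(1,-\theta)$ lies in the cone, then $-\nabla\mathcal L(\theta)$ consists of the last $p$ coordinates of $m_\sigma$.

Call the cone *bad* if the last $p$ coordinates of $m_\sigma/|m_\sigma|$ have norm at most $\gamma=2sp/n$. Apply one independent uniform rotation to all the $X_i$. This preserves their law and the set of sign vectors, and it makes each $m_\sigma/|m_\sigma|$ uniform on the sphere.

The squared norm of $p$ coordinates of a uniform unit vector in $\mathbb R^{p+1}$ has law $\mathrm{Beta}(p/2,1/2)$. Its density ratio to $\mathrm{Beta}(p/2,1)$ is increasing, so it is at most $\gamma^2$ with probability at most $\gamma^p$. The expected number of bad cones is thus at most $2(en/p)^p\gamma^p=2(2es)^p$.

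If no cone is bad and $\Lambda\ge1/2$, then $|\nabla\mathcal L(\theta)|\ge sp/n$ at every $\theta$ with no zero residual.

**Step 2. The trajectory.** Almost surely, no iterate has a zero residual. The argument is the one Chen et al. use for their trajectory bounds. Up to the first zero residual, the iterates lie in a countable set determined by the $Z_i$. Given the $Z_i$, each $Y_i$ has a density, so almost surely no point of that set has a zero residual.

By (7), $|\hat\theta|\le1/2$ with probability at least $1-Ce^{-cn}$. If the projection in an update is inactive, the update has length at least $\eta sp/n$, and the triangle inequality gives the claim. If it is active, then $|\theta^{(T+1)}|=1$, so $|\theta^{(T+1)}-\hat\theta|\ge1/2$. ∎

**Proof of Theorem 4(iii).** This is the quadratic bias of Portnoy (1988), placed within our assumptions. Let $\xi\sim\mathcal N(0,I_p)$, $b=0$, $\Theta=\mathbb B(0,1/16)$, $\rho=1/16$, and
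$$Q(\theta,\xi)=\tfrac12|\theta|^2+\theta_1|\theta_{-1}|^2-\xi^\top\theta,$$
where $\theta_{-1}$ omits the first coordinate. On $U$, the Hessian is Lipschitz with eigenvalues in $[1/2,3/2]$. The gradient increments are deterministic, so (3) holds with bounded $B$. Also $\theta^*=0$ and $H=I$.

By (7), $|\hat\theta|\to0$ in probability. With probability tending to one, the first-order equations therefore hold:
$$\hat\theta_1=\bar\xi_1-|\hat\theta_{-1}|^2,\qquad(1+2\hat\theta_1)\hat\theta_{-1}=\bar\xi_{-1},$$
where $\bar\xi$ is the sample mean. Since $\sqrt n\,|\bar\xi_{-1}|^2\to\alpha$ in probability, $\sqrt n\,\hat\theta_1\xrightarrow{d}\mathcal N(-\alpha,1)$. ∎
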